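# DECISION ERRORS AND CODE LENGTHS IN MULTI-TASK ADAPTIVE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networked agents must track their own changing states without knowing which other agents share them. We characterize their best performance when the observation models are known and distinct, and each error is weighted by a Kullback–Leibler divergence. For any joint law of the states and any protocol, the loss that an agent can save by cooperating is a directed information, up to a constant for each period in which its own state is unchanged. When these periods last at least a fixed multiple of the logarithm of the horizon, the attainable total losses are those obeying Kraft's inequality, up to a constant and a communication delay per period. One decentralized rule meets such bounds for all groups of agents at once, whatever the other states are, at an extra cost per agent that is logarithmic in the network size. We also give a low-complexity rule for simultaneous changes. For rare, well-separated changes, we find the first-order minimax number of errors of an agent whose cluster is redrawn at every change.

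*Index Terms*— Adaptive networks, multi-task decisions, unknown clusters, directed information, Kraft's inequality.

## 1. INTRODUCTION

In a multi-task decision network, each agent observes a data stream governed by its own state of nature and must report that state as it evolves. Agents with a common state form a cluster and could profit from one another's data. However, the clusters are unknown, and data from a different cluster can do harm. The situation is typical of systems that monitor a phenomenon varying in both space and time.

Marano and Sayed [1, 2] formulated this problem and designed a diffusion scheme for it. Their analysis assumes constant states and error-free clustering. In [1] they leave open the performance of agents with many *non-effective* neighbors, that is, neighbors from other clusters. Behind this lies a more basic question: when states change arbitrarily and clusters are unknown, how much is cooperation worth?

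We answer this question for the best possible rule, rather than for the recursion of [1]. The observation models are known, distinct and strictly positive on a finite alphabet. A *run* is a maximal period in which an agent's state is constant. In the first three results, an error costs the divergence between the true and the declared model.

1. **Each agent.** For any joint law of the states, any graph and any protocol, an agent's optimal loss is a sum of conditional mutual informations, up to a constant per run of that agent (Theorem 1). The constant does not depend on the number or behavior of the other agents.
2. **All groups at once.** Every code for describing states over regions of space and time yields one decentralized rule whose loss on every region is at most the code length, plus a constant and a communication delay per run. Conversely, when runs last at least a fixed multiple of $\log T$, where $T$ is the horizon, the losses of any rule on a group of agents are code lengths, up to a constant per run (Theorem 2).
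3. **A low-complexity rule.** In a fixed network with rare, well-separated changes, every group pays to first order for a simultaneous change only once, however many of its members change (Theorem 3).
4. **Many non-effective neighbors.** If an agent's cluster persists, its other neighbors cost a logarithmic term once. If the cluster is redrawn, they can cost at every change. For rare, well-separated changes, Theorem 4 gives the first-order minimax number of unweighted errors in this second case.

Earlier network analyses concern single-task detection at steady state [3], cluster learning for estimation [4], and social learning in communities [5]. The exact cost of decentralization is known for one static hypothesis [6]. For one slowly switching Markov chain, the optimal error was found in [7], and adaptive social learning attains its order [8]. The related entropy asymptotics appear in [9, 10]. For general families of label sequences observed in noise, [12, 13] give mistake bounds of optimal order. In particular, [13] rounds a forecast to the nearest model, which loses a constant factor. Our main tool is a rounding rule that loses only an additive constant per run (Lemma 1).

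Several other ingredients are borrowed. Theorem 1 is an analogue, for hard decisions, of Duncan's identity [11] and of the interpretation of directed information [14] under logarithmic loss [15]. Our pooling step is the specialist algorithm of [16], which was applied to multi-task prediction in [17]. Mixing over change times goes back at least to [18], and treating each level of a forecast separately is standard in calibration [19]. We also use the freezing of gains from [20] and mixtures over subsets of sensors as in [21, 22].

## 2. MULTI-TASK DECISION FORMULATION

There are $S$ agents on a connected undirected graph, operating over slots $i=1,\dots,T$, with $T\ge3$. The $H\ge2$ probability mass functions (PMFs) $p_1,\dots,p_H$ on a finite alphabet are known, distinct and strictly positive. Agent $k$ has state $\theta_k(i)\in\{1,\dots,H\}$. We call the array $\theta$ the *field* and a pair $(k,i)$ a *cell*. Given $\theta$, the observations $x_k(i)\sim p_{\theta_k(i)}$ are independent. No cluster structure is imposed. Let $N_k$ be the number of runs of agent $k$, and put $N_V=\sum_{k\in V}N_k$ for a group $V$.

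In each slot an agent announces a decision $\widehat h_k(i)$, collects $x_k(i)$, and exchanges messages with its neighbors. Rules may be randomized. A *centralized* rule may use all observations from earlier slots. By *flooding*, that is, relaying every new observation, all agents can use the data of slot $i$ from slot $i+d$ onward, where $d=\max\{1,\text{diameter}\}$.

Write $D(h\|g)$ for the divergence $D(p_h\|p_g)$, with natural logarithms. The loss on a set $U$ of cells is

$$R(U)=\sum_{(k,i)\in U}\mathbb E\,D\big(\theta_k(i)\,\|\,\widehat h_k(i)\big).\tag{1}$$

We write $R_k$ and $R_V$ for the loss of an agent and of a group over the whole horizon. This criterion counts both the errors made while adapting and those made at steady state. If all divergences between different states equal $D$, it is $D$ times the expected number of errors.

With $\|\cdot\|$ the Euclidean norm, define

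$$\gamma=\min_{h\ne g}\|\sqrt{p_h}-\sqrt{p_g}\|,\qquad \chi=\max_{h\ne g}\Big\|\frac{p_h-p_g}{\sqrt{p_g}}\Big\|,\qquad \kappa=\frac\chi\gamma,\qquad \rho=1-\frac{\gamma^2}2 .$$

We use three elementary facts.

- We have $D(p\|q)\ge\|\sqrt p-\sqrt q\|^2$, and $\gamma^2\le D(h\|g)\le\chi^2$ for $h\ne g$. Also $\gamma^2<2$.
- Since $\sum_x\sqrt{p_h(x)p_g(x)}\le\rho$ for $h\ne g$, the maximum likelihood (ML) decision from $w$ independent samples of one state errs with probability at most $H\rho^w\le He^{-w\gamma^2/2}$.
- Announcing decisions $d$ slots late increases the loss on any interval of constant state by at most $d\chi^2$. We call this the *delay bound*. It also shows that deciding after the current observation, as in [1], gains at most $\chi^2$ per run.

A state sequence is *slow* if all its runs last at least

$$W=\big\lceil 2\gamma^{-2}\log(2HT^4/\gamma^2)\big\rceil\tag{2}$$

slots. Note that $H\rho^W\le(1-\rho)T^{-4}$.

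Our main rules have two steps. The network first forecasts each observation, and each agent then converts its forecasts into decisions.

**Pooling step** [16]. Visit the cells in an order, independent of the data, that respects time for each agent. Maintain a collection of *accounts*, each holding some capital. At cell $(k,i)$ some accounts are active, and each of these names a state. These choices depend only on earlier cells. The forecast $q_k(i)$ is the capital-weighted average of the named PMFs, or $p_1$ if no capital is active. With $q=q_k(i)$ and $x=x_k(i)$, the capital of an active account that named $h$ is multiplied by $p_h(x)/q(x)$. This leaves the total capital unchanged.

The *score* $r(U)$ is the sum of $\log[p_{\theta_k(i)}(x)/q(x)]$ over the cells of $U$. An account that is active exactly on $U$ and names the true states grows by the factor $e^{r(U)}$. Moreover,

$$\mathbb E\,r(U)=\sum_{(k,i)\in U}\mathbb E\,D\big(p_{\theta_k(i)}\|q_k(i)\big).\tag{3}$$

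**Rounding step.** Given its forecast $q$, the agent finds a state $g$ minimizing $\|\sqrt q-\sqrt{p_g}\|$. Let $\delta$ be the minimum. If $\delta=0$, it decides $g$. Otherwise it assigns to the slot the integer *level* $j\ge0$ defined by

$$2^{-j-1}<\min\{1,\,2\chi\delta/\gamma^2\}\le2^{-j}.\tag{4}$$

Put

$$\eta_j=\frac{2^{-j}}{16\kappa^4},\qquad w_j=\big\lceil2\gamma^{-2}\log(H/\eta_j)\big\rceil .$$

With probability $1-2^{-j}$ the agent decides $g$. With probability $2^{-j}$ it uses its *local estimate*: the ML decision from its last $w_j$ observations taken in slots of the same level $j$, or state 1 if there are fewer. The coin is private and independent of everything else.

Keeping the levels separate is essential to the proof. The forecasts depend on the agent's own past, so they may be uncertain precisely when its most recent observations are misleading.

## 3. STATISTICAL CHARACTERIZATION

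A decision $g$ can be regarded as the forecast $p_g$. The following lemma shows that arbitrary forecasts have almost no advantage over these special ones.

**Lemma 1** *Fix a field and an agent $k$. Let $\mathcal F_i$ be increasing $\sigma$-fields such that $q_k(i)$ and $x_k(1),\dots,x_k(i-1)$ are $\mathcal F_i$-measurable, and $x_k(i)$ is independent of $\mathcal F_i$. Let the forecasts be strictly positive. On every interval $I$ where $\theta_k(i)=h$, the rounding step satisfies*

$$\sum_{i\in I}\mathbb E\,D\big(h\|\widehat h_k(i)\big)\le\sum_{i\in I}\mathbb E\,D\big(p_h\|q_k(i)\big)+C_0,\qquad C_0=4\kappa^2\log(32eH\kappa^4).\tag{5}$$

PROOF Slots with $\delta=0$ contribute equally to both sums. Consider a slot of level $j$, and put $a=2^{-j}$. By $\log z\le2(\sqrt z-1)$ and the Cauchy–Schwarz inequality,

$$\begin{aligned}D(h\|g)-D(p_h\|q)&\le2\sum_xp_h\frac{\sqrt q-\sqrt{p_g}}{\sqrt{p_g}}\\&=2\sum_x\frac{p_h-p_g}{\sqrt{p_g}}\big(\sqrt q-\sqrt{p_g}\big)-\delta^2\le2\chi\delta-\delta^2.\end{aligned}\tag{6}$$

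We claim that

$$(1-a)D(h\|g)\le D(p_h\|q)-\delta^2.\tag{7}$$

If $g=h$ or $a=1$, this follows from $D(p_h\|q)\ge\|\sqrt{p_h}-\sqrt q\|^2\ge\delta^2$. Otherwise (4) gives $aD(h\|g)\ge a\gamma^2\ge2\chi\delta$, and (7) follows from (6).

The left inequality in (4) gives $\delta>a\gamma^2/(4\chi)$, hence $\delta^2\ge a\chi^2\eta_j$. Let $\xi(i)$ indicate that the local estimate is wrong. Averaged over the coin, the loss of the decision exceeds that of the forecast by at most

$$a\chi^2\xi(i)-\delta^2\le2^{-j}\chi^2\big(\xi(i)-\eta_j\big).\tag{8}$$

Let $K$ be the number of slots of level $j$ in $I$, and let $y_1,\dots,y_K$ be their observations. Extend this sequence by fresh independent samples from $p_h$. The level of a slot is determined before its observation is drawn. Therefore, for each $s$, the variables $y_s,y_{s+1},\dots$ are independent with PMF $p_h$, and are independent of the event $\{K\ge s\}$.

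For $s>w_j$, the local estimate in the $s$-th of these slots uses $y_{s-w_j},\dots,y_{s-1}$. The probability that this slot exists and its estimate is wrong is thus at most $\eta_j\,\mathbb P(K\ge s-w_j)$. Summing over $s$, the expected number of wrong estimates at level $j$ is at most $w_j+\eta_j\mathbb EK$.

By (8), level $j$ contributes an expected excess of at most $2^{-j}\chi^2w_j$. Finally,

$$\sum_{j\ge0}2^{-j}\chi^2w_j\le4\kappa^2\log(16H\kappa^4)+4\kappa^2\log2+2\chi^2\le C_0,$$

because $\chi^2\le2\kappa^2$. ■

The constant $C_0$ depends only on $H$ and the ratio $\kappa$. It stays bounded as the PMFs approach one another in the numerical example of [1].

Now draw the field in advance from an arbitrary law, and fix any protocol for generating messages. Let $y_k(i)$ collect the messages received by agent $k$ in slot $i$ and any randomness it uses in the protocol. A superscript $i-1$ denotes the history through slot $i-1$. Let $R_k^{\rm net}$ be the least average loss of decisions based on $(x_k^{i-1},y_k^{i-1})$, and $R_k^{\rm iso}$ the least average loss of decisions based on $x_k^{i-1}$ alone.

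**Theorem 1** *For every law of the field, every graph, every protocol and every agent,*

$$0\le R_k^{\rm net}-\sum_{i=1}^TI\big(\theta_k(i);x_k(i)\,\big|\,x_k^{i-1},y_k^{i-1}\big)\le C_0\,\mathbb EN_k.\tag{9}$$

*Consequently, with the directed information $I(y_k\to x_k)=\sum_iI\big(y_k^{i-1};x_k(i)\,|\,x_k^{i-1}\big)$,*

$$\big|R_k^{\rm iso}-R_k^{\rm net}-I(y_k\to x_k)\big|\le C_0\,\mathbb EN_k.\tag{10}$$

PROOF Let $q^*$ be the conditional PMF of $x_k(i)$ given $(x_k^{i-1},y_k^{i-1})$. Given this history and $\theta_k(i)$, the observation has PMF $p_{\theta_k(i)}$. Hence every forecast $q$ based on the history satisfies

$$\mathbb E\,D(p_{\theta_k(i)}\|q)=I\big(\theta_k(i);x_k(i)\,|\,x_k^{i-1},y_k^{i-1}\big)+\mathbb E\,D(q^*\|q).\tag{11}$$

Taking $q=p_{\widehat h_k(i)}$ gives the lower bound in (9). For the upper bound, round $q^*$, apply Lemma 1 to each run conditionally on $\theta$, and average.

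The same bounds hold without messages. The $i$-th information term equals the conditional entropy of $x_k(i)$ given the history, minus its conditional entropy given $\theta_k(i)$. The latter is common to both cases, so the two sums differ by $I(y_k\to x_k)$. ■

Only the agent's own runs appear in the remainder. Its neighbors may be arbitrarily numerous and may change in every slot. The order of the remainder is optimal: if $H=2$ and the state is independently and uniformly redrawn at known instants, the last term of (11) is bounded away from zero for every decision made at those instants.

The theorem also has a worst-case form. Under flooding, maximize the sum in (9) over the laws on any given family of fields. By the minimax theorem for finite games, the result is the agent's minimax loss over that family, within $C_0\max N_k$.

We next treat deterministic fields and all agents together. A *pattern* $\pi$ is a set $U$ of cells with a state assigned to each cell. Let $N(\pi)$ be the least number of single-agent intervals of constant state into which it can be divided. A *code* is a function $L$ from patterns to $[0,\infty]$ satisfying Kraft's inequality $\sum_\pi e^{-L(\pi)}\le1$.

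**Theorem 2** *(a) For every code $L$ there is one decentralized rule such that, for every field and every pattern $\pi$ agreeing with it,*

$$R(U)\le L(\pi)+(C_0+d\chi^2)\,N(\pi).\tag{12}$$

*Suppose in addition that $L$ is finite only on patterns whose agents are within $\ell\ge1$ hops of one another, and that balls of radius $\ell$ contain at most $\beta$ agents. Then $d$ may be replaced by $2\ell\beta$, whatever the size of the network.*

*(b) Take any rule, even a centralized one, and any group $V$. Fix the states outside $V$ arbitrarily. Then*

$$\sum_{\theta_V\ \mathrm{slow}}\exp\{-R_V(\theta)-C_1N_V(\theta)\}\le1,\qquad C_1=1+2\log(2H/\gamma^2).\tag{13}$$

PROOF (a) Give each pattern an account with capital $e^{-L(\pi)}$, active on its cells and naming its states. The total capital never exceeds one, so $r(U)\le L(\pi)$ for every pattern agreeing with the field.

Order the cells by slot and then by agent. With flooding, agent $k$ can compute $q_k(i)$ in time for slot $i+d$, where it announces the rounded decision. Equation (3), Lemma 1 and the delay bound give (12).

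For the local version, greedily color the agents with $\beta$ colors so that agents within $\ell$ hops have different colors. Divide time into blocks of $B=\ell\beta$ slots. Order the cells by block, color, agent and slot. An agent of color $c\in\{1,\dots,\beta\}$ processes its cells of block $t$ during slot $tB+(c-1)\ell$, and has its observations and forecasts relayed for $\ell$ hops. The accounts active at an agent involve only agents within $\ell$ hops, and all their earlier cells have been reported by then. Each decision is ready within $2B$ slots.

(b) Let $\omega$ collect the observations outside $V$ and the randomization. Its law does not depend on $\theta_V$, and it is independent of $x_V$. Because decisions use earlier slots only,

$$Q(x_V|\omega)=\prod_{k\in V}\prod_{i=1}^Tp_{\widehat h_k(i)}(x_k(i))$$

is a PMF. If $P_\theta$ is the true PMF of $x_V$, then $R_V(\theta)=\mathbb E\log(P_\theta/Q)$.

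For one agent, define a PMF on slow sequences $\sigma$ by $\psi(\sigma|x_k)\propto\sqrt{P_\sigma(x_k)}$. Let $\Delta(\sigma,\theta_k)$ count the slots where the two sequences differ. Jensen's inequality gives

$$\mathbb E\log\frac1{\psi(\theta_k|x_k)}\le\log\sum_{\sigma\ \rm slow}\rho^{\Delta(\sigma,\theta_k)}.\tag{14}$$

Call a nonempty intersection of a run of $\sigma$ with a run of $\theta_k$ a *piece* if their states differ. The pieces and their states determine $\sigma$.

Within a run of $\theta_k$, at most one piece contains the first slot, and at most one further piece contains the last. Summing over the presence, length and state of either piece contributes a factor of at most

$$1+\frac{(H-1)\rho}{1-\rho}\le\frac{2H}{\gamma^2}.$$

Every remaining piece is a whole run of $\sigma$, so its length is at least $W$. Summing over all collections of such pieces contributes at most

$$\prod_{t\ge W}(1+\rho^t)^{HT}\le\exp\frac{HT\rho^W}{1-\rho}\le e.$$

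Thus (14) is at most $C_1N_k$. (For Markov chains, a residual entropy of constant order per change was established in [10].)

Put $\psi(\theta_V|x_V)=\prod_{k\in V}\psi(\theta_k|x_k)$. By Jensen's inequality again,

$$e^{-R_V-C_1N_V}\le\exp\mathbb E\log\frac{Q\psi}{P_\theta}\le\mathbb E_\omega\sum_{x_V}Q(x_V|\omega)\,\psi(\theta_V|x_V).$$

The right-hand side sums to one over slow $\theta_V$. ■

Taking $V$ to be the whole network describes the entire tradeoff among slow fields. A function of the field is attainable as an upper bound on the total loss if and only if it obeys Kraft's inequality, up to the stated terms per run. In particular, a family $\Theta$ of slow fields with at most $N$ runs in total has minimax loss between $\log|\Theta|-C_1N$ and $\log|\Theta|+(C_0+d\chi^2)N$. The family may describe clusters that split, merge or move, or changes that spread with a lag.

Since (12) holds for all patterns together, the designer need not choose which group to favor.

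**Corollary 1** *For each nonempty group $V$, choose any centralized rule that uses only the observations of $V$, and let $R_V^*(\theta_V)$ be its loss. There is one decentralized rule such that, for every $V$ and every field that is slow on $V$,*

$$R_V(\theta)\le R_V^*(\theta_V)+|V|\log(2S)+(C_0+C_1+d\chi^2)N_V(\theta).\tag{15}$$

PROOF Assign to the full history $(V,\theta_V)$ the length $R_V^*+C_1N_V+|V|\log(2S)$ when $\theta_V$ is slow. Give all other patterns infinite length. This is a code, by (13) and $\sum_{V\ne\emptyset}(2S)^{-|V|}\le\sqrt e-1$. Apply (12). ■

For singletons, (15) bounds the harm done by cooperation. For a true cluster, it compares the network with a rule that knows that cluster, including the idealized diffusion scheme analyzed in [1].

## 4. PERFORMANCE ASSESSMENT

Suppose that $m\ge1$ and $2(m+1)W\le T$. There are at least $\binom{T-(m+1)W+m}{m}\ge(T/2m)^m$ slow sequences with $m$ changes. Let the members of $V$ share one of them, drawn uniformly. By (13) and Jensen's inequality, every centralized rule has average loss on $V$ of at least

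$$m\log\frac T{2m}-C_1(m+1)|V|.\tag{16}$$

If the agents work in isolation, the same argument applies to each of them separately, and the leading term is multiplied by $|V|$.

The general rule of Theorem 2 can need exponentially many accounts. We now attain the leading term of (16) at low cost, for all groups together.

**Theorem 3** *Let $S\le T$. There is a decentralized rule that uses $O(HW)$ arithmetic operations per observation and sends one message of $O(W+S)$ real numbers per slot in the whole network, with the following property. Let $V$ be any group whose states are slow, and let $m$ be the number of slots in which at least one member changes state. Whatever the other states are,*

$$R_V\le m\log\frac Tm+C\,(S+\log\log T)\,N_V.\tag{17}$$

*Here $C$ depends only on the PMFs, and the first term is zero if $m=0$. The rule knows neither $V$ nor $m$.*

PROOF Let $\widehat h_k^{\rm loc}(i)$ be the ML decision from the agent's own previous $W$ observations, and set it to 1 for $i\le W$. We use two kinds of accounts.

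*Shared accounts.* Each slot $\nu$ has a family with total capital 1, or $T$ if $\nu=1$. An account of this family selects one option for each agent:

- absence, with share $1-1/(2S)$;
- a state $h$ and a length $1\le t\le W$, with share $1/(2SHW)$. The account then names $h$ at that agent in slots $\nu,\dots,\nu+t-1$.

Its fraction of the family's capital is the product of the shares. With $n$ agents present, this is at least $\frac12(2SHW)^{-n}$.

*Private accounts.* In slot 1, and whenever its local decision changes, an agent opens a new family. Its $j$-th family receives fresh capital $T/j$, of which account $s=1,2,\dots$ gets the fraction $1/(s(s+1))$. Account $s$ names the local decision at that agent. It becomes permanently inactive when the local decision changes, or when its capital has grown by a factor of at least $e^s$.

The total capital supplied is at most $TZ$, where $Z=3S(1+\log T)$.

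Let $\mathcal G$ be the event that, for all agents of $V$, every local decision whose window lies within one run equals the state of that run. By (2), $\mathbb P(\mathcal G^c)\le T^{-2}$. We first bound the score on $\mathcal G$.

Split each run of an agent in $V$ into a *head* and a *tail*. The tail is the longest final segment, possibly empty, on which the local decision is correct. A head has at most $W$ slots.

A private family opens at the start of every nonempty tail. This is clear if the head is nonempty. An empty head can occur only in the first run, since at the start of a later run the local decision equals the previous state. Also, the local decision can change only in the $W$ slots following the first slot of a run. Hence agent $k\in V$ opens at most $2WN_k$ families.

The heads of the $n_\nu$ runs starting in slot $\nu$ are the active cells of one shared account. If its final capital is $F_\nu$, their score is at most $\log(2F_\nu)+n_\nu\log(2SHW)$, with $F_1/T$ in place of $F_1$. Since $\sum_\nu F_\nu\le TZ$ and $m+1\le N_V$, concavity bounds the total score of the heads by

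$$m\log(T/m)+N_V\log(4ZSHW).\tag{18}$$

Next, let a tail of agent $k$ have score $r$. Suppose its family is the agent's $j$-th and has final capital $F$. If $r\ge1$, account $s=\lfloor r\rfloor$ has stopped after growing by at least $e^s$. Therefore

$$F\ge\frac Tj\frac{e^s}{s(s+1)}\ge\frac T{3j}e^{s/2}.$$

It follows that $r\le1+2\log(1+3jF/T)$, which also holds if $r<1$. Different tails have different families, whose final capitals sum to at most $TZ$. Using $j\le2WN_k$ and concavity, the tails of agent $k$ have total score at most

$$N_k\big[1+2\log(1+6WZ)\big].\tag{19}$$

Every forecast is a mixture of the $p_h$, so each cell has bounded score. The event $\mathcal G^c$ thus contributes $O(ST\cdot T^{-2})=O(1)$ to the expected score.

It remains to implement the pooling step. The capital of shared family $\nu$ is its initial capital times $\prod_kG_{k,\nu}$. Here $G_{k,\nu}$ sums the shares of agent $k$, each multiplied by the factors it has earned so far. The part of this capital naming $h$ at agent $k$ is determined by the product and by quantities stored at $k$. Unexpired options with the same $h$ have earned the same factor, so each of the at most $W$ relevant families needs $O(H)$ operations. The active private accounts also share one factor, and their fractions form a telescoping sum.

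Let a token travel repeatedly around a spanning tree, one hop per slot. It reaches each agent at least once in every $2S$ slots, and carries the products for the latest $W+2S$ values of $\nu$. Its holder processes its untreated cells in time order and updates the products. This defines an admissible order of the cells, and decisions can be announced with delay $2S$. Equations (3), (18) and (19), together with Lemma 1 and the delay bound, prove (17). ■

For fixed $S$, $m\ge1$ and $\log(T/m)/\log\log T\to\infty$, the bounds (16) and (17) agree to first order.

We finally consider a single agent with many non-effective neighbors. Let $\mathcal N_k$ be its neighborhood, including itself, and put $\beta=|\mathcal N_k|$. We begin with a cluster that persists.

**Corollary 2** *Suppose that $n$ agents of $\mathcal N_k$, including $k$, share a state sequence with $m$ changes, and that all other states are arbitrary. A rule that uses only the observations of $\mathcal N_k$, and knows neither the cluster, $n$ nor $m$, achieves*

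$$R_k\le\frac mn\log\frac Tm+\log\frac\beta n+C(m+1),\tag{20}$$

*where $C$ depends only on the PMFs.*

PROOF Agent $k$ runs the pooling step for all of $\mathcal N_k$. Within each slot it orders the agents by a uniformly random permutation, drawn once. For all $n$ and $m$, each set of $n$ agents with a common sequence having $m$ changes receives capital

$$e^{-L}=2^{-n}\binom\beta n^{-1}(2H)^{-m-1}\binom{T-1}m^{-1}.$$

The total is at most one, so the true cluster has score at most $L$. Permuting its members preserves the law of the data, the collection of accounts and the law of the order. Agent $k$ therefore has expected score at most $L/n$. Use $\binom ab\le(ea/b)^b$, Lemma 1 and a delay of one slot. ■

Neither leading term of (20) can be dropped. For the first, let the whole cluster copy the decisions of $k$ and apply (16). For the second, take $m=1$ and $\beta\le T-2W$. Let $\lfloor\beta/n\rfloor$ disjoint groups of $n-1$ neighbors follow different slow sequences with one change, and let $k$ follow one of them. By (13) with $V=\{k\}$, some choice has $R_k\ge\log\lfloor\beta/n\rfloor-2C_1$.

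The answer is different when the cluster is redrawn. Fix states $h_0,\dots,h_m$ with $h_j\ne h_{j-1}$. Let $\Theta$ consist of the fields with these properties:

- agent $k$ passes through $h_0,\dots,h_m$, and all runs in $\mathcal N_k$ last at least $2W$ slots;
- at each change of $k$, at least $n-1$ other agents of $\mathcal N_k$ make the same transition, and these agents may differ from change to change;
- changes in $\mathcal N_k$ occur in at most $M$ distinct slots.

**Theorem 4** *Fix the PMFs and $n\ge2$. Let $T\to\infty$ with $m\ge1$, $2m\le M\le T$ and $n\le\beta\le T$. Put $b=\log(T/m)$, and suppose that $b/\log\log T\to\infty$. The minimax expected number of wrong decisions of agent $k$ over $\Theta$ is*

$$(1+o(1))\sum_{j=1}^m\frac{\Gamma}{D(h_j\|h_{j-1})},\qquad\Gamma=\max\Big\{\log\frac Mm,\ \frac{b+(n-1)\min\{b,\log\beta\}}n\Big\}.\tag{21}$$

*The lower bound holds for centralized rules. The upper bound is attained using the observations of $\mathcal N_k$ and the values of $n,m,M,T$.*

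PROOF Note that $b/n\le\Gamma\le b$ and $\log W=o(b)$. Fix $0<\epsilon<1/2$.

*Upper bound.* For a state $h$, slots $W<\nu\le t<\nu+W$ and an agent $\ell\in\mathcal N_k$, put

$$\Lambda_\ell=\prod_{i=\nu}^t\frac{p_h(x_\ell(i))}{p_{g_\ell}(x_\ell(i))},\qquad g_\ell=\widehat h_\ell^{\rm loc}(\nu).$$

Let $\bar\Lambda$ be the average of $\prod_{\ell\in A}\Lambda_\ell$ over the sets $A\subseteq\mathcal N_k\setminus\{k\}$ of size $n-1$. Raise an alarm in slot $t$ if, for some $\nu$ and $h$,

$$\Lambda_k\min\{T/M,\,1+\bar\Lambda\}\ge W^3\,T/m.\tag{22}$$

Call slot $i$ *fast* if $i\le2W$ or an alarm occurred in the previous $2W$ slots. In a fast slot, the agent uses the ML decision from its last $W'=\lceil2\gamma^{-2}\log(HW)\rceil$ observations. In other slots it uses $\widehat h_k^{\rm loc}(i-W)$.

Define $\mathcal G$ as in the previous proof, with $V=\mathcal N_k$. Its complement contributes at most $1/T$ errors in expectation. On $\mathcal G$ there are three kinds of errors.

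First, fast slots among the first $4W$ slots of a run contribute at most $W'+4=o(b)$ errors per run in expectation.

Second, a later fast slot requires an alarm from a triple $(\nu,t,h)$ for which $\theta_k$ is constant on $[\nu-W,t]$. If all states in $\mathcal N_k$ are constant there, the $g_\ell$ equal the true states on $\mathcal G$. The left side of (22) is then bounded by a variable of mean 2. This condition fails for at most $2WM$ values of $\nu$, and for those the left side is bounded by a variable of mean $T/M$. By Markov's inequality, the expected number of such alarms is at most

$$HW\Big(T\frac{2m}{TW^3}+2WM\frac m{MW^3}\Big)=O(m/W).$$

Each causes at most $2W$ errors, giving $O(m)$ in total.

Third, a slot that is not fast can be wrong only if it is among the first $2W$ slots after a change. Consider a change from $g$ to $h$ at $\nu$, and put $\tau=\lceil(1+2\epsilon)\Gamma/D(h\|g)\rceil$. For large $T$ we have $\tau\le W$. At $t=\nu+\tau-1$, Hoeffding's inequality gives $\log\Lambda_\ell\ge(1+\epsilon)\Gamma$ for $k$ and its $n-1$ partners, except with probability $ne^{-cb}=o(1/W)$ for some $c>0$. By the definition of $\Gamma$, both $\Lambda_kT/M$ and

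$$\Lambda_k(1+\bar\Lambda)\ge\max\big\{e^{(1+\epsilon)\Gamma},\ \beta^{1-n}e^{n(1+\epsilon)\Gamma}\big\}$$

are then at least $e^{\epsilon\Gamma}T/m$. Thus (22) holds for large $T$, and the rest of the first $2W$ slots are fast. The change contributes at most $\tau+o(1)$ errors of this kind. Summing and letting $\epsilon\to0$ proves the upper bound.

*Lower bound.* Keep the states outside $\mathcal N_k$ constant. Take $m$ consecutive blocks of $B=\lfloor T/m\rfloor$ slots, with no changes after the last. In block $j$, all agents of $\mathcal N_k$ start in $g=h_{j-1}$ and finish in $h=h_j$. Random choices are independent across blocks, so earlier blocks act only as randomization.

Each block has $K$ *candidate* slots and one *late* slot, at least $2W$ after every candidate. With probability $\epsilon$, agent $k$ changes at the late slot. Otherwise it changes at a uniformly chosen candidate $\nu$. Denote the corresponding laws by $\mathbb P_0$ and $\mathbb P_\nu$, and put $\tau=\lfloor(1-2\epsilon)\Gamma/D(h\|g)\rfloor\le W$.

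We will find $\lambda$ with $\tau\lambda/K\to0$ and the following property. Uniformly in $\nu$ and $0\le t<\tau$, the likelihood ratio $d\mathbb P_\nu/d\mathbb P_0$ of the data preceding slot $\nu+t$ is at most $\lambda$ with $\mathbb P_\nu$-probability $1-o(1)$. This implies

$$\mathbb P_\nu\big(\widehat h_k(\nu+t)\ne g\big)\le\lambda\,\mathbb P_0\big(\widehat h_k(\nu+t)\ne g\big)+o(1).$$

Let $f$ be the expected number of errors in the block before the late slot, under $\mathbb P_0$. The average number of errors in the block is then at least

$$\epsilon f+(1-\epsilon)\big[\tau(1-o(1))-\tau\lambda f/K\big]\ge(1-\epsilon-o(1))\,\tau,$$

which suffices. We construct the block according to which term attains the maximum in (21). Put $a=(1-\epsilon)\Gamma$, and define $\Lambda_\ell$ and $\bar\Lambda$ over slots $\nu,\dots,\nu+t-1$ with $g_\ell=g$. By Chebyshev's inequality, an agent in state $h$ on these slots has $\Lambda_\ell\le e^a$ with probability $1-o(1)$.

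Suppose first that $\Gamma=\log(M/m)$. Take $K=\lfloor M/(8mW)\rfloor$. All the other agents of $\mathcal N_k$ alternate together between $g$ and $h$, changing at offsets $2W,4W,\dots,(2K+1)2W$ in the block. Their first $K$ transitions to $h$ are the candidates, and their last is the late slot. For large $T$ these fields belong to $\Theta$. The likelihood ratio is $\Lambda_k$, and $\log K=\Gamma-o(b)$. Hence $\lambda=e^a$ works.

Suppose next that the second term attains the maximum. Let the candidates be all offsets from $2W$ to $B-4W$, and put the late slot at offset $B-2W$. Then $\log K=b-o(1)$. At a candidate, $k$ changes together with $n-1$ uniformly chosen neighbors. All agents of $\mathcal N_k$ still in state $g$ change at the late slot. There are at most $2m$ change slots in all, so these fields belong to $\Theta$.

The likelihood ratio is now $\Lambda_k\bar\Lambda$. Maclaurin's inequality gives $\bar\Lambda\le\big(\sum_{\ell\ne k}\Lambda_\ell/(\beta-1)\big)^{n-1}$. The ratio of each unchanged neighbor has mean one, so these ratios sum to at most $(\beta-1)b$ with probability at least $1-1/b$. Consequently, with probability $1-o(1)$,

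$$\log(\Lambda_k\bar\Lambda)\le\varphi(a)+O(\log b),\qquad\varphi(u)=u+(n-1)\max\{u-\log\beta,0\}.$$

The function $\varphi$ has slope at least one, and $\varphi(\Gamma)=b$. We may therefore take $\log\lambda=b-\epsilon\Gamma+O(\log b)$. Summing over the blocks and letting $\epsilon\to0$ completes the proof. ■

In (21), the value $\Gamma=b$ is the cost of working alone, and $\Gamma=b/n$ is the full gain from $n$ agents. With redrawn clusters, the full gain survives exactly when

$$\log\beta=o(b)\qquad\text{and}\qquad M/m\le(T/m)^{1/n+o(1)}.$$

It disappears altogether when either $\beta$ or $M/m$ reaches $(T/m)^{1-o(1)}$. With a persistent cluster, by contrast, the bound (20) does not depend on $M$ and charges for $\beta$ only once.

## 5. CONCLUSION

For known, distinct observation models and divergence-weighted errors, making decisions is equivalent to forecasting the data, up to a constant per run. This equivalence identifies the value of cooperation to each agent with a directed information. For slow states it characterizes the attainable total losses through Kraft's inequality, and gives one decentralized rule that competes with cluster-aware rules for all groups together. For rare, well-separated changes and redrawn clusters, we also determined how the number and activity of non-effective neighbors limit an agent. The additive remainders can dominate when changes are frequent or clusters are very large. Sharp results in those regimes, and for agents that cannot distinguish all states from their own data, are not obtained here.

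## 6. REFERENCES

[1] S. Marano and A. H. Sayed, "Adaptation and learning in multi-task decision systems," in *Proc. IEEE ICASSP*, 2020.

[2] S. Marano and A. H. Sayed, "Decision learning and adaptation over multi-task networks," *IEEE Trans. Signal Process.*, vol. 69, 2021; arXiv:1912.05967.

[3] V. Matta, P. Braca, S. Marano, and A. H. Sayed, "Diffusion-based adaptive distributed detection: Steady-state performance in the slow adaptation regime," *IEEE Trans. Inf. Theory*, vol. 62, no. 8, 2016.

[4] X. Zhao and A. H. Sayed, "Distributed clustering and learning over networks," *IEEE Trans. Signal Process.*, vol. 63, no. 13, 2015.

[5] V. Shumovskaia, M. Kayaalp, and A. H. Sayed, "Social learning in community structured graphs," arXiv:2312.12186, 2023.

[6] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

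[7] R. Khasminskii and O. Zeitouni, "Asymptotic filtering for finite state Markov chains," *Stochastic Process. Appl.*, vol. 63, 1996.

[8] M. Khammassi, V. Bordignon, V. Matta, and A. H. Sayed, "Fundamental social learning scaling law for tracking hidden Markov models," in *Proc. IEEE ICASSP*, 2025.

[9] C. Nair, E. Ordentlich, and T. Weissman, "Asymptotic filtering and entropy rate of a hidden Markov process in the rare transitions regime," in *Proc. IEEE ISIT*, 2005.

[10] Y. Peres and A. Quas, "Entropy rate for hidden Markov chains with rare transitions," arXiv:1012.2086, 2010.

[11] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, no. 1, 1970.

[12] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. COLT*, 2009.

[13] C. Wu, A. Grama, and W. Szpankowski, "Robust online classification: From estimation to denoising," arXiv:2309.01698. A later version is titled "Robust online denoising: Sharp Hellinger and margin rates."

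[14] J. L. Massey, "Causality, feedback and directed information," in *Proc. ISITA*, 1990.

[15] H. H. Permuter, Y.-H. Kim, and T. Weissman, "Interpretations of directed information in portfolio theory, data compression, and hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011.

[16] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth, "Using and combining predictors that specialize," in *Proc. ACM STOC*, 1997.

[17] W. M. Koolen, D. Adamskiy, and M. K. Warmuth, "Putting Bayes to sleep," in *Proc. NIPS*, 2012.

[18] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[19] D. P. Foster and S. Hart, "'Calibeating': Beating forecasters at their own game," *Theoretical Economics*, vol. 18, no. 4, 2023.

[20] A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, and V. Vovk, "Insuring against loss of evidence in game-theoretic probability," *Statist. Probab. Lett.*, vol. 81, no. 1, 2011.

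[21] Y. Xie and D. Siegmund, "Sequential multi-sensor change-point detection," *Ann. Statist.*, vol. 41, no. 2, 2013.

[22] G. Fellouris and G. Sokolov, "Second-order asymptotic optimality in multisensor sequential change detection," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.
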